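# Efficient universality of stacked RBMs on the Stiefel manifold with one hidden unit per layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian-Bernoulli restricted Boltzmann machine (RBM) with orthogonal weight vectors has a closed-form likelihood, but it describes only linear mixtures of independent sources. We show that stacking such machines as the layers of a normalizing flow removes this limitation at polynomial cost. Each layer needs only the $N\ge2$ visible units, bounded parameters, and at most one hidden unit with a fixed weight norm. For every finite-precision pair of generative and recognition models with circuit size $s$ and a finite variational bound, some stack of $\mathrm{poly}(s,\ln(1/\varepsilon))$ layers has an exact log-likelihood within $\varepsilon$ of that bound. This holds at every data point, on average over dequantization noise. Polynomial depth also reproduces an unconstrained Gaussian-Bernoulli RBM in Kullback-Leibler divergence, provided that its hidden units mix rapidly throughout annealing. The results concern representation, and the stacks rely on high numerical precision.

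## 1 Introduction

The likelihood of an RBM contains a sum over exponentially many hidden states. Karakida, Okada and Amari [1] found that this sum factorizes when the visible units are Gaussian and $W=DA$, with $D$ diagonal and $A$ on the Stiefel manifold. They proved that the constraint does not change the optimal model for Gaussian hidden units, and they proposed extending it to other harmoniums and to stacked RBMs. For binary hidden units the constraint is a real restriction, because it forces the hidden units to be independent. This raises the question of how much modeling power a deep model must give up in order to keep the exact likelihood.

A constrained RBM defines a change of variables that makes its distribution Gaussian, and composing such maps keeps the likelihood exact [2]. With arbitrarily flexible layers, these compositions are universal for weak convergence [3]. Qualitative universality is also known for broad classes of fixed nonlinearities [4]. Quantitative constructions for related flows use a number of steps exponential in the dimension [5], or assume a Sobolev regularity that grows with the dimension [6]. Koehler, Mehta and Risteski [7] asked how much depth is needed to compensate for layerwise invertibility, and proved a lower bound. An autoregressive model can be written as a flow whose layer contains the entire autoregressive network [8]. Latent variables can be added to flows as well, but the likelihood is then replaced by a lower bound [9].

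We prove that the smallest constrained RBM is already an efficient universal building block for $N\ge2$. Its stacks contain no auxiliary networks and no additional coordinates. Nevertheless, their dequantized log-likelihood attains the variational bound of any finite-precision latent variable model, whenever that bound is finite (Theorem 1 and its corollary). The depth is polynomial in the size of the model and in $\ln(1/\varepsilon)$, as in the Solovay-Kitaev theorem for quantum gates [10]. The same holds for any smooth non-affine activation whose slope lies between two positive constants. We then show that polynomial depth compensates for the Stiefel constraint in every Gaussian-Bernoulli RBM whose single-site hidden sampler mixes rapidly along the annealing path (Theorem 2). Throughout, stacking means deterministic composition, which differs from the stochastic stacking in a deep belief network.

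The proofs use several earlier ideas. Magnifying an activation to obtain linear and quadratic maps is standard for narrow networks [11]. Hénon maps were used to approximate symplectic maps in [12], and sums of Gaussians were derived from the trapezoidal rule in [13]. We also use computation on the digits of a point in the plane [14], reversible computation [15], and bits-back coding [16], which was applied in the opposite direction, from flows to codes, in [17]. The main work here is to carry out these operations with one fixed invertible nonlinearity and no workspace, while controlling the Jacobian to exponential accuracy.

## 2 Stacked RBMs on Stiefel manifold

Fix $d>0$, which may be arbitrarily small. Consider the RBM

$$p(h,v)\propto\exp\left(-\frac{|v-b|^2}{2\sigma^2}+\frac1\sigma h^TWv+c^Th\right),\qquad v\in\mathbb R^N,\quad h\in\{0,1\}^M. \tag{1}$$

Take $M=1$ and $W=d\,a_1$, where $a_1$ is the first row of an orthogonal matrix $A$. Choose $c=-d^2/2-d\,a_1b/\sigma$, so that the two hidden states are equally likely. Let $\Phi$ be the standard normal distribution function and $\gamma$ the standard normal density on $\mathbb R^N$. The map

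$$f(v)=(\psi(t_1),t_2,\dots,t_N),\qquad t=\frac{A(v-b)}\sigma,\qquad \psi(t_1)=\Phi^{-1}\!\left(\frac{\Phi(t_1)+\Phi(t_1-d)}2\right) \tag{2}$$

sends the visible distribution to $\gamma$.

A *layer* is a map (2) with $|b|\le1$ and $1/2\le\sigma\le2$. We also allow layers with $W=0$, in which $\psi$ is replaced by the identity. A *stack* is a composition $F=f_L\circ\dots\circ f_1$, and its model density is $p_F=\gamma(F)\,|\det F'|$. If $p_l$ is the visible density of the $l$-th RBM, $v^0=v$ and $v^l=f_l(v^{l-1})$, then

$$\ln p_F(v)=\sum_{l=1}^{L}\ln p_l(v^{l-1})-\sum_{l=1}^{L-1}\ln\gamma(v^l). \tag{3}$$

Thus the likelihood is assembled from the closed forms of [1], and $F^{-1}$ turns Gaussian noise into exact samples. Constrained RBMs with more hidden units contain these layers as special cases.

We use only the following property:

$$\psi\text{ is smooth and not affine, and }0<\inf\psi'\le\sup\psi'<\infty. \tag{4}$$

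To check it for (2), note that $t-d\le\psi(t)\le t$. As $t\to-\infty$, we have $\Phi(\psi(t))\sim\Phi(t)/2$ and $\Phi'(t)\sim|t|\Phi(t)$, so $\psi'(t)\to1$. By symmetry the same limit holds at $+\infty$. The mixture is not Gaussian, so $\psi$ is not affine. This argument also covers any harmonium with Gaussian visible units and one non-constant, finite-valued hidden unit.

From now on $N\ge2$, and all constants and polynomials depend only on $\psi$. The integer $n$ is at least $N$. We may assume that it exceeds a suitable constant, since increasing $n$ only strengthens our statements.

### 2.1 Elementary maps

Write $J_f=\ln|\det f'|$ and $B_n=\{|v|\le2^n\}$. A stack $F$ *$n$-approximates* $f$ on a set if $|F-f|\le2^{-n}$ and $|J_F-J_f|\le2^{-n}$ there.

We repeatedly use the following *composition rule*. Let $f=f_m\circ\dots\circ f_1$. Suppose that, on the ball of radius $r$ about $f_{i-1}\circ\dots\circ f_1(v)$, the functions $f_i$ and $J_{f_i}$ are $\Lambda$-Lipschitz with $\Lambda\ge2$, and a stack $F_i$ $n'$-approximates $f_i$. If $\Lambda^m2^{-n'}\le r$, induction bounds the position error after $i$ steps by $(\Lambda^i-1)2^{-n'}$. The total error in $J$ is at most $m\Lambda^m2^{-n'}$. Hence $n'=\mathrm{poly}(n)$ suffices when $m$, $\ln\Lambda$ and $\ln(1/r)$ are polynomial in $n$. The Lipschitz constants of the stacks $F_i$ do not enter.

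**Lemma 1.** *Each of the following maps can be $n$-approximated on $B_n$ with $\mathrm{poly}(n)$ layers:*

*(a) $v\mapsto Gv+w$, where $\|G\|,\|G^{-1}\|,|w|\le2^n$;*

*(b) the shear that adds $v_1^2$ to $v_2$.*

*Proof.* A similarity with scale in $[2^{-m},2^m]$ and translation at most $2^m$ is exactly a stack of $O(m)$ layers with $W=0$: shrink, translate, and enlarge. So, for bounded $t$ and $\zeta=2^{-m}$, a stack of $O(m)$ layers performs

$$v_1\mapsto\frac{\psi(t+\zeta v_1)-\psi(t)}\zeta \tag{5}$$

and fixes the other coordinates. For a suitable $m=O(n)$, this $n$-approximates multiplication of $v_1$ by $\psi'(t)$ on $B_n$.

Choose $t_0$ with $\psi''(t_0)\ne0$, and put $\kappa=\psi'(t_0)$. Multiply one coordinate by $\psi'(t)$ and each of the others by $\kappa$, and then divide the whole vector by $\kappa$. This scales one coordinate by $\psi'(t)/\kappa$, which covers a neighborhood of $1$ as $t$ varies near $t_0$. With $O(n)$ repetitions we obtain any factor in $[2^{-n},2^n]$. The singular value decomposition now gives (a).

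For (b), put $\alpha=\psi''(t_0)/(2\kappa)$. For $|\zeta y|\le1$,

$$g_\zeta(y):=\frac{\psi(t_0+\zeta y)-\psi(t_0)}{\kappa\zeta}=y+\alpha\zeta y^2+O(\zeta^2|y|^3),\qquad g_\zeta'(y)=1+O(\zeta|y|). \tag{6}$$

The map $g_\zeta$ is (5) followed by a linear map. Change coordinates to $(y_1,y_2)=(v_1+\alpha\zeta v_2,\ v_1)$, apply $g_\zeta$ to $y_1$, and change back. This fixes $v_1$ and adds

$$\frac{g_\zeta(y_1)-y_1}{\alpha\zeta}=v_1^2+O(8^n\zeta)$$

to $v_2$. The determinant is $g_\zeta'(y_1)$. Take $\zeta=2^{-5n}$ and apply the composition rule. □

The next lemma obtains a conditional instruction, with an exponentially thin transition region, from only two coordinates.

**Lemma 2.** *Let $i\ne j$, $\lambda>0$ and $|\theta|,|a|,\lambda,1/\lambda\le2^n$. Consider the map that replaces $v_j$ by $\lambda v_j+a$ if $v_i>\theta$ and is the identity otherwise. It can be $n$-approximated on $B_n\cap\{|v_i-\theta|\ge2^{-n}\}$ with $\mathrm{poly}(n)$ layers.*

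*Proof.* After a translation and an increase of $n$ by one, we may assume $\theta=0$. Write $(x,y)=(v_i,v_j)$.

*Step 1: Gaussian shears.* We first approximate, on $B_n$,

$$(x,y)\mapsto(x,\ y+a\,xe^{-\omega^2x^2}),\qquad |a|,\ \omega,\ 1/\omega\le2^n. \tag{7}$$

Put $q_0(x)=1-2^{-m}\omega^2x^2$ and $q_1(x)=\dots=q_m(x)=x^2$. For $\mu>0$, define the Hénon maps

$$T_l(x,y)=(q_l(x)-\mu y,\ x).$$

Each is a bijection of the plane with determinant $\mu$. It and its inverse are compositions of affine maps and the shear of Lemma 1(b). Let $T=T_m\circ\dots\circ T_0$, and let $H$ be the first component of $T$. For a starting point $w(0)$, define

$$w(\tau)=T^{-1}\left(T(w(0))-\Big(0,\ \frac{\tau a\mu^{m+1}}{2\omega^2}\Big)\right),\qquad0\le\tau\le1.$$

Since $\det T'=\mu^{m+1}$, differentiation gives

$$\frac{dw}{d\tau}=-\frac a{2\omega^2}\,(-\partial_yH,\ \partial_xH). \tag{8}$$

We estimate this field on the square $Q=[-8^n,8^n]^2$, assuming $m>8n$. We have $H=x_{m+1}$, where

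$$x_{-1}=y,\qquad x_0=x,\qquad x_{l+1}=q_l(x_l)-\mu x_{l-1}.$$

At $\mu=0$, the values $x_1,\dots,x_{m+1}$ lie in $[0,1]$, and $H$ equals $H_0(x)=(1-2^{-m}\omega^2x^2)^{2^m}$. For $\mu\le4^{-m-1}8^{-n}$, induction shows that $x_l$ differs from its value at $\mu=0$ by at most $4^l8^n\mu\le1$. The recursion

$$\nabla x_{l+1}=q_l'(x_l)\nabla x_l-\mu\nabla x_{l-1}$$

therefore has bounded coefficients, and $|\nabla H-(H_0',0)|\le2^{O(m)}\mu$. Expanding the logarithm also gives

$$|H_0'(x)+2\omega^2xe^{-\omega^2x^2}|\le2^{O(n)-m}.$$

Choose first $m=O(n)$ and then $\mu=2^{-O(n)}$ so that, on $Q$, the field (8) is within $2^{-4n}$ of $(0,axe^{-\omega^2x^2})$. The latter field is $2^n$-Lipschitz and does not depend on $y$. For a starting point in $B_n$, the curve thus remains in $Q$, and $w(1)$ differs from (7) by $O(8^{-n})$.

The map $w(0)\mapsto w(1)$ has determinant exactly $1$. It is composed of $2m+2$ Hénon maps or inverses and one translation. Its intermediate points are the forward iterates of $w(0)$ and $w(1)$, and all of them lie in $Q$. Lemma 1 and the composition rule give (7) with $\mathrm{poly}(n)$ layers.

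*Step 2: the case $\lambda=1$.* The function $\varphi(u)=e^u\exp(-e^{2u})$ satisfies $\varphi(u)\le e^{-|u|}$, and its Fourier transform is $\frac12\Gamma(\frac{1-i\xi}2)$. Poisson summation and the identity $|\Gamma(\frac12+it)|^2=\pi/\cosh\pi t$ yield

$$\left|\frac2{n\sqrt\pi}\sum_{l\in\mathbb Z}\varphi(u+l/n)-1\right|\le\sum_{l\ne0}\cosh(\pi^2ln)^{-1/2}=O(e^{-4n}).$$

Set $u=\ln|x|$ and $\omega_l=e^{l/n}$, and truncate the sum. For $2^{-n}\le|x|\le2^n$ we obtain

$$\frac2{n\sqrt\pi}\sum_{|l|\le4n^2}\omega_l\,x\,e^{-\omega_l^2x^2}=\operatorname{sign}x+O(e^{-3n}).$$

The increments of the shears (7) add under composition. Hence $O(n^2)$ of them and one translation add $a(1+\operatorname{sign}x)/2$ to $y$, to the required accuracy.

*Step 3: general $\lambda$.* Let $t$ be near $t_0$ and put $Y=(t-t_0)/\zeta$. Add $Y$ to $y$ if $x>0$, apply $g_\zeta$ to $y$, and subtract $g_\zeta(Y)$ if $x>0$. For $x<0$ the result is $g_\zeta(y)$. For $x>0$ it is $(\psi(t+\zeta y)-\psi(t))/(\kappa\zeta)$. With $\zeta=2^{-O(n)}$, this approximates conditional multiplication by $\psi'(t)/\kappa$, in both position and $J$. By $O(n)$ repetitions we reach the factor $\lambda$, and Step 2 then adds $a$. □

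### 2.2 Computation on the grid

Although no coordinate is free, the leading zeros of the integer parts can serve as memory.

**Lemma 3.** *Let $\pi$ be a bijection between two subsets of $\{0,\dots,2^n-1\}^N$, and suppose that Boolean circuits of size at most $n$ compute $\pi$ and $\pi^{-1}$. Then the map $x+u\mapsto\pi(x)+u$, for $x$ in the domain of $\pi$ and $u\in[2^{-n},1-2^{-n}]^N$, can be $n$-approximated with $\mathrm{poly}(n)$ layers.*

*Proof.* For integers $a$ and $\theta$, Lemma 2 provides the instruction "add $a$ to $x_j$ if $x_i\ge\theta$", which leaves $u$ unchanged. Regard each $x_i$ as a bit string whose length $m_i$ is known in advance, with leading zeros allowed. We need two operations.

First, add $2^{m_j}$ to $x_j$ if $x_i\ge2^{m_i-1}$, and then subtract $2^{m_i-1}$ from $x_i$ if $x_j\ge2^{m_j}$. This moves the top bit of $x_i$ to the top of $x_j$.

Second, eight instructions can add any integer function of the top three bits of one coordinate to another coordinate. Use this to copy the top three bits of $x_1$ onto $x_2$. Reading the copy, replace the originals by their image under any chosen permutation of $\{0,1\}^3$. Reading this image, erase the copy.

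Now gather all bits in $x_1$. By moving bits to $x_2$ and back, we can act on any three adjacent bits. We can therefore reorder the bits and apply Toffoli, controlled-NOT and NOT gates anywhere. Additional leading zeros provide work bits.

Following Bennett [15], evaluate the circuit for $\pi$ in the work bits, copy its output, and undo the evaluation. This gives $(x,\pi(x))$. The same procedure for $\pi^{-1}$ erases $x$. Finally, distribute the bits of $\pi(x)$ among the coordinates.

We have used $\mathrm{poly}(n)$ instructions on integers with $\mathrm{poly}(n)$ bits. Each is a translation within distance $2^{-n-1}$ of its input, so the composition rule applies. □

A *rod* is a subset $[\alpha,\beta)\times(x'+[0,1)^{N-1})$ of $[0,2^n)^N$, where $\alpha<\beta$ are multiples of $2^{-n}$ and $x'$ is an integer vector.

**Lemma 4.** *Let $(I_\omega)$ and $(I'_\omega)$ be two families of rods, each pairwise disjoint, indexed by the same subset of $\{0,1\}^n$. Suppose that circuits of size $\mathrm{poly}(n)$ compute both rods from $\omega$. Suppose also that, for each family, such a circuit recovers $\omega$ from any point of its rod, truncated to $n$ binary places. Let $f$ send $I_\omega$ onto $I'_\omega$ by a translation and a stretch of the first coordinate. Then $f$ can be $n$-approximated with $\mathrm{poly}(n)$ layers on $\bigcup I_\omega$ minus a set of volume at most $2^{-n}$.*

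*Proof.* Multiply $v_1$ by $2^n$, so that the rods have integer lengths $\ell_\omega,\ell'_\omega\in[1,4^n]$. By Lemma 3, move the $i$-th unit cube of $I_\omega$, counting from zero, to the integer position $(i,\omega,0,\dots,0)$. Now $v_1\in[0,\ell_\omega)$, and the second coordinate stores $\omega$.

A polynomial-size circuit computes a number $k(\omega)\ge0$ with $O(n)$ binary digits that approximates $3n+\log_2(\ell'_\omega/\ell_\omega)$ from below, within $8^{-n}$. For each digit, of weight $2^j$, proceed as follows. Write the digit on top of the second coordinate by Lemma 3. Multiply $v_1$ by $2^{2^j}$ if the digit is $1$, by Lemma 2. Erase the digit by Lemma 3.

After the last digit, multiply $v_1$ by $2^{-3n}$. The total factor is at most $\ell'_\omega/\ell_\omega$ and has relative error $O(8^{-n})$. Use Lemma 3 to move the unit cubes into $I'_\omega$, and divide $v_1$ by $2^n$. The resulting map differs from $f$ by $O(4^{-n})$, in both position and $J$.

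Discard the inputs for which some coordinate is within $\eta$ of an integer at a use of Lemma 3. The fractional parts of $v_2,\dots,v_N$ never change. At each of the $O(n)$ stages, $v_1$ is, on each rod, an affine function of its initial value with slope between $2^{-O(n)}$ and $2^{O(n)}$. The discarded volume is therefore at most $2^{O(n)}\eta$. Choose $\eta=2^{-O(n)}$ to make it at most $2^{-n}$, and apply the composition rule with $r=\eta/2$. □

### 2.3 Control of exceptional points

The discarded points may be sent exponentially far away, where $\ln\gamma$ is so negative that they could dominate the likelihood. Making their set smaller does not help, because that increases the depth. The following lemma resolves the difficulty, since the bound in (b) is independent of $n$.

**Lemma 5.** *For $\rho\ge1$ and $0<\varepsilon<1$, there is a stack $F$ with $O(Nn+\ln(\rho/\varepsilon))$ layers such that*

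*(a) $|F(v)-v|\le\varepsilon$ and $|J_F(v)|\le\varepsilon$ for $|v|\le\rho$;*

*(b) $|F(v)|=O(\sqrt N\rho^2/\varepsilon)$ on $B_n$;*

*(c) $|F(v)|\le2^{O(n)}|v|$ everywhere.*

*Proof.* By (4), the function $(\psi')^{-1/2}$ is bounded and not constant. It is therefore not concave, and its second derivative is positive at some $t_1$. Write

$$g(t)=\frac{\psi(t_1+t)-\psi(t_1)}{\psi'(t_1)}=t+\alpha t^2+\beta t^3+O(t^4).$$

The coefficient of $t^2$ in $(g')^{-1/2}$ is $\frac32(\alpha^2-\beta)$, so $\alpha^2>\beta$. The increasing function

$$\chi(t)=-g(-g(t))=t-2(\alpha^2-\beta)t^3+O(t^4)$$

thus satisfies $|\chi(t)|<|t|$ for $0<|t|\le r$, with some $r\in(0,1]$. Choose $\mu\in(1,2]$ such that $\mu\chi$ maps $[-r,r]$ into itself, and choose $m=O(n)$ with $\mu^m\ge2^n$.

Let $\Theta(t)$ be the result of applying $\mu\chi$ to $\mu^{-m}t$ a total of $m$ times. Then $\Theta(0)=0$, $\Theta'\le2^{O(n)}$ everywhere, and $|\Theta(t)|\le r$ for $|t|\le2^nr$. For $|t|\le r$, the $j$-th iterate has modulus at most $\mu^{j-m}|t|$. Since $\ln\chi'(t)=O(t^2)$, summing a geometric series gives $\ln\Theta'(t)=O(t^2)$, uniformly in $m$.

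Define $F(v)_i=K\Theta(v_i/K)$, where $K$ is a large constant multiple of $\rho^2/\varepsilon$. Properties (a)–(c) follow. All coordinates undergo the same operations, so the affine steps are similarities, and each use of $\psi$ takes $N$ layers. Hence $F$ is exactly a stack of the stated depth. □

## 3 Analysis of latent variable models

Let the data be quantized, $x\in\{0,\dots,2^k-1\}^N$ with $k\ge1$, and let $z$ be a string of latent bits. A *variational model of size $s$* consists of a generative distribution $P(x,z)$ and a recognition distribution $R(z|x)$ with the following properties:

- The pair $(x,z)$ has at most $s$ bits.
- Each distribution draws its bits in a fixed order of its own. Every conditional probability is a multiple of $2^{-s}$, computed by a circuit of size at most $s$.
- $P(x,z)>0$ whenever $R(z|x)>0$.

Finite-precision sigmoid belief networks with recognition networks, variational autoencoders and diffusion models have this sequential form. So do autoregressive models, for which $z$ is empty. The last property says that the variational lower bound

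$$\mathcal B(x)=\sum_zR(z|x)\ln\frac{P(x,z)}{R(z|x)}\le\ln P(x)$$

is finite. As usual [18], a density is evaluated on quantized data at $v=x+u$, with $u$ uniform on $[0,1)^N$. The stack will read a sample of $z$ from the digits of $u$.

**Theorem 1.** *Let $N\ge2$ and let $\psi$ satisfy (4). Consider a variational model of size $s$, let $0<\varepsilon,\delta<1/2$, and put $n_0=s+\ln(1/(\varepsilon\delta))$. There are a stack $F$ with at most $n_0^C$ layers, a set $E$ of volume at most $\delta$, and a map $z(v)$ on $[0,2^k)^N$ with the following properties, where $C$ depends only on $\psi$.*

*(i) For every $x$, the string $z(x+u)$ has distribution $R(\cdot|x)$.*

*(ii) For $v=x+u\notin E$,*

$$\left|\ln p_F(v)-\ln\frac{P(x,z(v))}{R(z(v)|x)}\right|\le\varepsilon.$$

*(iii) For all $v\in\mathbb R^N$, $\ |\ln p_F(v)|\le\big(n_0(1+|v|)/\varepsilon\big)^C$.*

*Proof.* It suffices to obtain an error $O(\varepsilon)$ in (ii). Let $n$ be a sufficiently large polynomial in $n_0$. We construct $F=F_3\circ F_2\circ F_1$.

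*From the data to the unit cube.* List the outcomes of $P$ lexicographically, in the order in which the bits are drawn. This partitions $[0,1)$ into intervals $I_P(x,z)$ of length $P(x,z)$, whose endpoints are multiples of $2^{-s^2}$. Subdividing one bit at a time, circuits of size $\mathrm{poly}(s)$ compute the interval from the outcome, and the outcome from a point of the interval. Define $I_R(z|x)$ in the same way. For the pairs with $R(z|x)>0$, consider the rods

$$x+\big(I_R(z|x)\times[0,1)^{N-1}\big)\qquad\text{and}\qquad I_P(x,z)\times[0,1)^{N-1}.$$

The first family partitions $[0,2^k)^N$. It defines $z(v)$ and gives (i). Lemma 4 provides a stack $F_1$ and a set $E_1$ of volume at most $2^{-n}$. For $v\notin E_1$, the point $F_1(v)$ is within $2^{-n}$ of the unit cube, and

$$\left|J_{F_1}(v)-\ln\frac{P(x,z(v))}{R(z(v)|x)}\right|\le2^{-n}. \tag{9}$$

*From the unit cube to the Gaussian.* Choose a power of two $\rho=O(n_0)$ such that $[-\rho,\rho)^N$ has Gaussian mass at least $1-\varepsilon$. Divide this box into cells whose side $\xi$ is a power of two of order $\varepsilon/(N\rho)$. Then $\ln\gamma$ varies by $O(\varepsilon)$ within distance $\xi$ of any cell.

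Index the cells by nonnegative integer vectors $j$, and draw $j$ in proportion to the Gaussian mass, one coordinate at a time and leading bits first. The conditional probabilities are ratios of differences of $\Phi$, and each difference is at least $\xi\Phi'(\rho)$. Using the Taylor series of $\Phi$, circuits of size $\mathrm{poly}(n_0)$ compute and round them so accurately that the resulting distribution satisfies

$$G(j)=\xi^N\gamma(y)\,e^{O(\varepsilon)}\qquad\text{for all }y\text{ within }\xi\text{ of cell }j.$$

Apply Lemma 4 to send $I_G(j)\times[0,1)^{N-1}$ to $j+[0,1)^N$, and follow it by the similarity onto $[-\rho,\rho)^N$. The target map has determinant $\xi^N/G(j)$. We obtain a stack $F_2$ and a set $E_2$ of volume at most $2^{-n}$ such that

$$\ln p_{F_2}=O(\varepsilon),\qquad|F_2|\le\rho_1:=\sqrt N(\rho+1)\qquad\text{on }[0,1)^N\setminus E_2. \tag{10}$$

Let $E$ consist of $E_1$ and the other points of $[0,2^k)^N$ whose image under $F_1$ is not in $[0,1)^N\setminus E_2$. The map $F_1$ is a diffeomorphism, and (9) gives $J_{F_1}\ge-s^2-1$ off $E_1$. Changing variables, we find

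$$\mathrm{vol}(E)\le2^{-n}+e^{s^2+1}\,O(N2^{-n})\le\delta.$$

Since $\ln p_{F_2\circ F_1}=\ln p_{F_2}\circ F_1+J_{F_1}$, equations (9) and (10) prove (ii) for $F_2\circ F_1$.

*The remaining points.* Let $L_0$ be the depth of $F_2\circ F_1$. Each layer increases $1+|v|$ by at most a constant factor, so $F_2\circ F_1$ maps $B_{L_0}$ into $B_{n'}$ for some $n'=O(L_0)$. Take $F_3$ from Lemma 5, with parameter $n'$, radius $\rho_1$ and accuracy $\varepsilon/\rho_1$. By (a), appending $F_3$ changes the log-density by $O(\varepsilon)$ at the points considered in (ii).

By (b), $|F(v)|\le\mathrm{poly}(n_0)/\varepsilon$ for $|v|\le2^{L_0}$. For larger $v$, (c) gives $|F(v)|\le2^{O(L_0)}|v|\le|v|^{O(1)}$. The total depth $L$ is $\mathrm{poly}(n_0)$, and $|J_F|=O(NL)$ everywhere. These bounds prove (iii). □

**Corollary.** *Under the assumptions of Theorem 1, some stack with $\mathrm{poly}(s+\ln(1/\varepsilon))$ layers satisfies*

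$$\left|\int_{[0,1)^N}\ln p_F(x+u)\,du-\mathcal B(x)\right|\le\varepsilon\qquad\text{for every }x. \tag{11}$$

*If also $R(z|x)>0$ whenever $P(x,z)>0$, then the integer part of a sample from $p_F$ has a distribution within $\varepsilon$ of $P(x)$ in total variation.*

*Proof.* Apply Theorem 1 with accuracy $\varepsilon/2$ and $\delta=(2^{-s^2}\varepsilon)^{C'}$, for a large constant $C'$. By (i), the average of $\ln(P/R)$ over the cell of $x$ is $\mathcal B(x)$. We have $2^{-s^2}\le P/R\le2^{s^2}$, and $|v|\le2^s$ on the data box. By (iii), the set $E$ contributes at most $\varepsilon/2$ to the difference in (11). The rest contributes at most $\varepsilon/2$ by (ii).

Under the additional assumption, the integral of $P/R$ over the cell equals $P(x)$. By (ii), the amounts by which the cell masses of $p_F$ fall short of $P(x)$ sum to at most $\varepsilon/2+2^{s^2}\delta\le\varepsilon$. □

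The stack in (11) does not depend on the data distribution. On every data set, any score certified by a variational bound is therefore achieved, up to $\varepsilon$, by the dequantized closed form (3).

Theorem 1 also gives universality in Kullback-Leibler divergence for every bounded density $q$ with compact support. Indeed, a positive dyadic histogram on a fine grid approximates $q$ in this divergence. Apply the theorem to that histogram with empty $z$, and let $\delta\to0$. By (iii), the contribution of $E$ vanishes.

## 4 Analysis of unconstrained Gaussian-Bernoulli RBM

We now compare stacks with the model (1) for arbitrary $W$ and $M$, including $M>N$. After a similarity of $v$ and a corresponding change of $c$, we may take $b=0$ and $\sigma=1$. Define

$$U(h)=\tfrac12|W^Th|^2+c^Th,\qquad\pi_\beta(h)\propto e^{\beta U(h)}.$$

Then $\pi_0$ is uniform and $\pi_1$ is the hidden marginal. The *single-site sampler* of $\pi_\beta$ picks a uniformly random unit and resamples it given the others. We use annealing [19] as the generative model, and its reversal [20] as the recognition model.

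**Theorem 2.** *Let $N\ge2$, let $\psi$ satisfy (4), and let $n\ge N+M+\|W\|+|c|$. Suppose that the single-site sampler of $\pi_\beta$ has spectral gap at least $1/n$ for all $\beta\in[0,1]$. Then some stack with $\mathrm{poly}(n)$ layers satisfies $|\ln p_F(v)-\ln p(v)|\le1/n$ on $[-n,n]^N$, outside a set of volume at most $e^{-n}$. Moreover,*

$$\left|\int q(v)\ln\frac{p(v)}{p_F(v)}\,dv\right|\le\frac1n \tag{12}$$

*for $q=p$, and for every density $q\le e^{n/2}$ supported in $[-n,n]^N$.*

*Proof.* Choose powers of two $\rho\in[n^2,2n^2]$ and $\xi\in[n^{-6},2n^{-6}]$. Divide $[-\rho,\rho)^N$ into cells of side $\xi$, indexed by $x$, with corners $v_x$. Put $K=n^{13}$ and $\nu_j=\pi_{j/K}$.

The generative model draws $h^0$ uniformly. For $j=1,\dots,K$, it obtains $h^j$ from $h^{j-1}$ by $n^5$ steps of the sampler of $\nu_j$. It then draws $x$ according to the cell masses of $\mathcal N(W^Th^K,I)$, conditioned on the box. The recognition model draws $h^K$ from the factorial posterior $p(h|v_x)$, and runs the samplers of $\nu_K,\dots,\nu_1$ to obtain $h^{K-1},\dots,h^0$. The string $z$ lists all visited states and all selected units.

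Every single-site update satisfies detailed balance. Consequently,

$$\frac{P(x,z)}{R(z|x)}=\frac{\pi_1(h^K)P(x|h^K)}{p(h^K|v_x)}\,\exp\Big(-\sum_{j=1}^KY_j\Big),\qquad Y_j=\ln\frac{\nu_j(h^{j-1})}{\nu_{j-1}(h^{j-1})}. \tag{13}$$

Since $|W^Th|\le n^{3/2}$, each Gaussian component has mass at most $e^{-n}$ outside the box, and its log-density varies by $O(n^{-2})$ within a cell. By Bayes' rule, the first factor in (13) equals $\xi^Np(v)e^{O(n^{-2})}$ for every $v$ in the cell.

Next, we bound the sum. The oscillation of $U$ is at most $n^3$. Thus $\ln(\nu_j/\nu_{j-1})$ takes values in an interval of length $n^3/K$, and this interval contains $0$. Its mean under $\nu_j$ is a Kullback-Leibler divergence, hence nonnegative. Because $\nu_{j-1}/\nu_j$ has mean $1$ under $\nu_j$, Hoeffding's lemma bounds this divergence by $n^6/(8K^2)$.

The sampler is an average of orthogonal projections, so its spectrum is nonnegative. Under $R$, given everything drawn up to $h^j$, the total variation distance between the law of $h^{j-1}$ and $\nu_j$ is therefore at most

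$$(\min\nu_j)^{-1/2}(1-1/n)^{n^5}\le e^{-n^3}.$$

It follows that the conditional means of the $Y_j$ sum to $O(n^{-2})$. By the Azuma-Hoeffding inequality, $\sum_jY_j$ differs from that sum by more than $n^{-2}$ with probability at most $2\exp(-2Kn^{-10})=2e^{-2n^3}$. This holds for every $x$.

In both models, every nonzero conditional bit probability is at least $e^{-\mathrm{poly}(n)}$, and polynomial-size circuits compute it to polynomially many digits. Rounding the probabilities, while keeping the zeros, changes $P$ and $R$ by factors $e^{O(n^{-2})}$. It produces a variational model of size $\mathrm{poly}(n)$.

Apply Theorem 1 with $\varepsilon=n^{-2}$ and $\delta=e^{-2n}$. Precede the stack by the similarity that turns our cells into unit cubes, which multiplies the density by $\xi^{-N}$. By (i), (ii) and (13), we have $\ln p_F-\ln p=O(n^{-2})$ on the box, outside a set of volume at most

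$$e^{-2n}+4(2\rho)^Ne^{-2n^3}\le e^{-n}.$$

Finally, $p\le1$. So for each admissible $q$, the region not covered by this estimate has probability at most $e^{-n/2}$. By (iii) and the mixture form of $p$, we have $|\ln(p/p_F)|\le(n(1+|v|))^{O(1)}$ everywhere. By the Cauchy-Schwarz inequality, that region contributes at most $\mathrm{poly}(n)e^{-n/4}$ to the integral, which proves (12). □

The mixing assumption holds throughout a neighborhood of the constrained models, however large their weights are. Eldan, Koehler and Zeitouni [21] proved that, for a distribution proportional to $\exp(\frac12y^TJy+\theta^Ty)$ on $\{\pm1\}^M$ with $0\preceq J\prec I$, the single-site sampler has spectral gap at least $(1-\|J\|)/M$.

Suppose that $\|WW^T-D^2\|\le r<2$ for some diagonal $D$. In the variables $y=2h-1$, the distribution $\pi_\beta$ has the above form with $J=\beta(WW^T-D^2+rI)/4$, because diagonal terms are constant. Its gap is thus at least $(1-r/2)/M$, and Theorem 2 applies once $n$ is also at least $M/(1-r/2)$. Taking $D^2=\frac12\|W\|^2I$ shows that this includes all overcomplete RBMs with $\|W\|<2$.

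## 5 Conclusion and Future work

We have shown that, for $N\ge2$, the closed-form likelihood of RBMs on the Stiefel manifold is compatible with general modeling power. Stacks with one hidden unit per layer and polynomial depth attain the finite variational bounds of all finite-precision latent variable models. They also reproduce every Gaussian-Bernoulli RBM that mixes rapidly along the annealing path. Other finite-valued hidden units are equally sufficient.

The theorems bound the maximum of the likelihood from below. They do not show that geodesic learning, or layerwise pre-training, finds that maximum. The polynomials have not been optimized. Moreover, although every layer is well conditioned, the whole stack may have an exponentially large Lipschitz constant, and it reads polynomially many digits of its input. It would be valuable to determine which models can still be matched when the total distortion is polynomially bounded, and which of these can be learned efficiently.

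## References

[1] R. Karakida, M. Okada and S. Amari, Maximum likelihood learning of RBMs with Gaussian visible units on the Stiefel manifold, In *ESANN*, 2016.

[2] S. S. Chen and R. A. Gopinath, Gaussianization, In *NIPS*, 2000.

[3] C. Meng, Y. Song, J. Song and S. Ermon, Gaussianization flows, In *AISTATS*, 2020.

[4] A. Álvarez-López, J. Cheng, L. Zhang and Q. Li, Point interpolation and distributional universality in flow-based generative models, *arXiv preprint*, 2611.04207, 2026.

[5] A. Álvarez-López, B. Geshkovski and D. Ruiz-Balet, Constructive approximate transport maps with normalizing flows, *arXiv preprint*, 2412.19366, 2024.

[6] B. Geshkovski and D. Ruiz-Balet, Constructive conditional normalizing flows, *arXiv preprint*, 2602.08606, 2026.

[7] F. Koehler, V. Mehta and A. Risteski, Representational aspects of depth and conditioning in normalizing flows, In *ICML*, 2021.

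[8] D. Nielsen and O. Winther, Closing the dequantization gap: PixelCNN as a single-layer flow, In *NeurIPS*, 2020.

[9] D. Nielsen, P. Jaini, E. Hoogeboom, O. Winther and M. Welling, SurVAE flows: surjections to bridge the gap between VAEs and flows, In *NeurIPS*, 2020.

[10] C. M. Dawson and M. A. Nielsen, The Solovay-Kitaev algorithm, *Quantum Information and Computation*, 6:81-95, 2006.

[11] P. Kidger and T. Lyons, Universal approximation with deep narrow networks, In *COLT*, 2020.

[12] D. Turaev, Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps, *Nonlinearity*, 16:123-135, 2003.

[13] G. Beylkin and L. Monzón, Approximation by exponential sums revisited, *Applied and Computational Harmonic Analysis*, 28:131-149, 2010.

[14] C. Moore, Unpredictability and undecidability in dynamical systems, *Physical Review Letters*, 64:2354-2357, 1990.

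[15] C. H. Bennett, Logical reversibility of computation, *IBM Journal of Research and Development*, 17:525-532, 1973.

[16] B. J. Frey and G. E. Hinton, Efficient stochastic source coding and an application to a Bayesian network source model, *The Computer Journal*, 40:157-165, 1997.

[17] J. Ho, E. Lohn and P. Abbeel, Compression with flows via local bits-back coding, In *NeurIPS*, 2019.

[18] L. Theis, A. van den Oord and M. Bethge, A note on the evaluation of generative models, In *ICLR*, 2016.

[19] R. M. Neal, Annealed importance sampling, *Statistics and Computing*, 11:125-139, 2001.

[20] Y. Burda, R. Grosse and R. Salakhutdinov, Accurate and conservative estimates of MRF log-likelihood using reverse annealing, In *AISTATS*, 2015.

[21] R. Eldan, F. Koehler and O. Zeitouni, A spectral condition for spectral gap: fast mixing in high-temperature Ising models, *Probability Theory and Related Fields*, 182:1035-1051, 2022.
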